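# Repeated Information Fusion via Importance Sampling: An Obstacle-Problem Limit and the Extremals of Nash's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geometric-average fusion (GAF) is used in networks with loops because fusing a density with itself returns that density. Particle GAF (PGAF) replaces the local densities on $\mathbb R^d$ by kernel estimates with $N$ particles and bandwidth $h$, and is known to be consistent for one fusion. This article determines what happens when the fused density is repeatedly returned to the agents, resampled independently by each, and fused again without new data. Resampling is either exact or by importance sampling from regularized proposals. We assume square-integrable posteriors, bounded initial weights, and standard conditions on the kernel and bandwidth. Three results follow. First, after a rescaling of time, the fused densities converge to the normalized solution of a nonlocal parabolic obstacle problem. Second, if the GAF density is positive on a set of infinite measure, consistency lasts through $k_N$ rounds if and only if $k_N(h^2+1/(Nh^d))\to0$. The best attainable horizon is then $o(N^{2/(d+2)})$ rounds. Third, if $Nh^{d+2}$ has a positive finite limit and the posteriors are log-concave, the limiting evolution approaches, up to translation, a compactly supported extremal of Nash's inequality. Its width is explicit and does not depend on the data.**

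***Index Terms*—Information fusion, importance sampling, double counting, scaling limit, obstacle problem, Nash's inequality.**

## I. Introduction

Information that circulates in a network eventually returns to its source, and a fusion rule should not count it as new evidence. This requirement is a main reason for using the geometric-average fusion (GAF) rule, which contains covariance intersection [2] and underlies consensus on probability densities [3], [4]. The rule is idempotent: once the agents agree, further fusion changes nothing.

Non-Gaussian posteriors are often available only as weighted particle sets, and particle GAF (PGAF) methods have been developed for this setting [5], [6]. Saucan, Elvira, Varshney, and Win [1] take the geometric average of weighted kernel estimates and sample it by multiple importance sampling (IS). They prove that one such fusion is consistent as the number $N$ of particles grows. Their construction is only approximately idempotent. To our knowledge, its behavior over a number of rounds that grows with $N$ has not been analyzed.

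In this work, we ask how long the agents can keep fusing the same information, and what they come to believe. We study the simplest loop. A fusion center returns its output to the agents, who resample it independently, either exactly or by the method `P3S1W2`, which performed best in [1]. Under the assumptions of Section VI, we obtain the following results.

1. *Scaling limit:* the fused density follows a deterministic free-boundary evolution. Kernel smoothing diffuses it, while geometric averaging erodes it at a rate that is constant across its support.
2. *Sharp horizon:* if the GAF density is positive on a set of infinite measure, some bandwidth keeps PGAF consistent through $k_N$ rounds exactly when $k_N=o(N^{2/(d+2)})$.
3. *Equilibrium:* at the critical bandwidth order $N^{-1/(d+2)}$, the limiting evolution approaches a finite mixture of identical compactly supported bumps. For log-concave posteriors there is one bump, whose shape and width are set by the algorithm alone.

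Related phenomena appear in other areas. Recursive refitting of a single model, including a kernel estimate, is studied as model collapse [7], [8]. The erosion found here instead comes from pooling independent estimates nonlinearly. Obstacle problems describe branching particle systems with an explicit selection rule [9], [10], whereas PGAF has no such rule. With a constant absorption rate, our equation would be the oxygen-consumption problem [11], and we construct its solution by the truncation method of [12].

The equilibrium profile was found by Carlen and Loss [13] as the extremal of Nash's inequality, and the associated eigenvalue problem is treated in [14], [15]. Our long-time analysis uses the monotone Rayleigh quotient of homogeneous gradient flows [16], moving planes [17], [18], and concentration–compactness [19]. The last is needed because the compactness assumed in [16] fails on $\mathbb R^d$.

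Sections II–IV give the notation, the model, and the objective. Section V defines the feedback schemes and the limit equation. Section VI states the results, and Section VII discusses their consequences for implementation. All proofs are in the Appendix.

## II. Notation

The norm of $L^r=L^r(\mathbb R^d)$ is $\|\cdot\|_r$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. The Lebesgue measure of a set $O$ is $|O|$, and $\omega_d$ is that of the unit ball. We write $y_\pm=\max(\pm y,0)$. A density means a probability density.

For a density $L$, let $L_h(x)=h^{-d}L(x/h)$ and $S_Ly=L_h*y$. For the PGAF kernel $K$, we abbreviate $S=S_K$. The heat semigroup is $e^{t\Delta}$. Dependence on $N$ is usually suppressed, and limits are taken as $N\to\infty$ unless stated otherwise.

## III. System Model

There are $M\ge2$ agents, with posterior densities $p_m$ and fixed fusion weights $c_m\in(0,1)$ that sum to one. The GAF density is
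$$
f_{\rm G}=Z^{-1}\prod_{m=1}^Mp_m^{c_m},\qquad Z=\int\prod_{m=1}^Mp_m^{c_m}.
$$
In round $k\ge0$, agent $m$ holds weighted particles $(w_{k,m}^{(n)},x_{k,m}^{(n)})_{n=1}^N$. As in [1], the fusion center forms
$$
\hat p_{k,m}=\frac1N\sum_{n=1}^Nw_{k,m}^{(n)}K_h(\cdot-x_{k,m}^{(n)}),\qquad g_k=\prod_{m=1}^M\hat p_{k,m}^{\,c_m},\qquad Z_k=\int g_k,\qquad f_k=\frac{g_k}{Z_k}. \tag{1}
$$

Round $0$ is the fusion studied in [1]. The agents independently draw i.i.d. particles from local proposals $q_m$ and weight them by $p_m/q_m$.

After round $k$, the center broadcasts $f_k$ and a proposal density $\psi_k$. Given the past, the $MN$ particles of round $k+1$ are i.i.d. with density $\psi_k$ and are weighted by $f_k/\psi_k$. If $Z_k=0$, we set $f_k=\psi_k=f_{\rm G}$. This convention does not affect the results.

## IV. Objective Statement

Exact GAF would return $f_{\rm G}$ in every round. Our objective is to identify the time scale on which $f_k$ leaves $f_{\rm G}$, and its evolution on that scale.

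The *first challenge* is that the variances of the one-round errors need not have a small sum over this time scale. The *second challenge* is that the geometric mean is not smooth at zero, so Taylor expansion fails where few particles fall in a kernel window. The *third challenge* is that the proposals are built from earlier particles, so the IS weights must be controlled over a diverging number of rounds.

## V. Repeated PGAF Elements and Limit Equation

### A. Feedback Schemes

We consider two choices of $\psi_k$.

- `F1` *Exact resampling.* Here $\psi_k=f_k$. Since $g_k\le\sum_mc_m\hat p_{k,m}$, this can be implemented by rejection sampling.
- `F2` *Regularized proposals.* Fix $r_m>0$ with $\sum_mr_m=1$, and let $L^m=K^{c_m}/\int K^{c_m}$. Then
$$
\psi_k=\sum_{m=1}^Mr_m\bar q_{k,m},\qquad \bar q_{k,m}=\frac{\sum_n(w_{k,m}^{(n)})^{c_m}L^m_h(\cdot-x_{k,m}^{(n)})}{\sum_n(w_{k,m}^{(n)})^{c_m}}. \tag{2}
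$$
This is the method `P3S1W2` of [1], run once for each agent.

Multiplying all weights of a round by a constant changes neither $f_k$ nor $\psi_k$. Thus neither scheme needs to compute $Z_k$.

### B. Time Scale

Let $K$ have covariance matrix $\sigma^2I$, and define
$$
\alpha=\frac{\sigma^2h^2}{2},\qquad \beta=\frac{\kappa\|K\|_2^2}{Nh^d},\qquad \kappa=\frac12\Big(1-\sum_mc_m^2\Big),\qquad \delta=\alpha+\beta. \tag{3}
$$
As motivation, a formal expansion gives $f_k+\alpha\Delta f_k-\beta$ for the conditional mean of $g_{k+1}$ wherever $f_k$ is not small. The loss $\beta$ is the mean gap between the arithmetic and geometric averages. It does not depend on the height of the density, so normalization does not undo it. We let one round last time $\delta$.

### C. Limit Equation

For $a\in[0,1]$ and $b=1-a$, consider
$$
\partial_tu=a\Delta u-b\|u\|_1\mathbb 1_{\{u>0\}},\qquad u\ge0,\qquad u(0)=f_{\rm G}. \tag{4}
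$$
A *solution* is a nonnegative $u\in C([0,\infty);L^1\cap L^2)$ such that
$$
u(t)=e^{at\Delta}f_{\rm G}-\int_0^te^{a(t-s)\Delta}\chi(s)\,ds,\qquad \chi=b\|u\|_1\mathbb 1_{\{u>0\}}.
$$
Integration in space gives $\int_0^\infty\|\chi\|_1dt\le1$. We write $\mu(t)=\|u(t)\|_1$ and $f(t)=u(t)/\mu(t)$.

### D. Equilibrium Profiles

Let $z$ be the first positive zero of the Bessel function $J_{d/2}$, and let $\mathcal J(r)=r^{1-d/2}J_{d/2-1}(r)$. Then $\mathcal J$ decreases strictly on $[0,z]$, its derivative changes sign at $z$, and $\mathcal J(z)<0$. The function
$$
B_R(x)=\frac1{\omega_dR^d}\left(1-\frac{\mathcal J(z|x|/R)}{\mathcal J(z)}\right)\mathbb 1_{\{|x|<R\}} \tag{5}
$$
is a density. For $d=1$, it equals $(1+\cos(\pi x/R))/(2R)$ on $(-R,R)$. By [13], $B_R$ attains the sharp constant in Nash's inequality
$$
\|y\|_2^{2+4/d}\le C_d\,\|y\|_1^{4/d}\|\nabla y\|_2^2. \tag{6}
$$
Let $\mathcal B_\nu(R)$ be the set of equal-weight mixtures of $\nu$ translates of $B_R$ whose centers are at least $2R$ apart.

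## VI. Convergence Results

We assume A.1–A.3 throughout, and also A.4 when `F2` is used.

- **A.1** $K$ is an even, bounded density with covariance $\sigma^2I$, where $0<\sigma<\infty$.
- **A.2** $h\to0$ and $Nh^d\to\infty$.
- **A.3** $Z>0$, and for all $m$, $p_m\in L^2$ and $p_m\le W_0q_m$ with a constant $W_0$.
- **A.4** $K^{c_m}\in L^1$ for all $m$.

*Remark 1:* The posteriors need not be smooth, bounded below, or compactly supported. The Gaussian kernel satisfies A.1 and A.4. □

**Theorem VI.1 (Well-posedness):** For every $a\in[0,1]$, equation (4) has a unique solution, and $\mu(t)>0$ for all $t$. □

**Theorem VI.2 (Scaling limit of repeated PGAF):** Use `F1` or `F2`, and suppose that $\alpha/\delta\to a$. For every $T<\infty$,
$$
\max_{k\le T/\delta}\mathbb E\|f_k-f(k\delta)\|_1\to0,\qquad \max_{k\le T/\delta}\Big|\prod_{j=0}^kZ_j-Z\mu(k\delta)\Big|\xrightarrow{\ \mathbb P\ }0. \qquad\square
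$$

**Theorem VI.3 (Consistency horizon):** Use `F1` or `F2`, and suppose that $|\{f_{\rm G}>0\}|=\infty$. For positive integers $k_N$,
$$
\max_{k\le k_N}\mathbb E\|f_k-f_{\rm G}\|_1\to0\quad\Longleftrightarrow\quad k_N\Big(h^2+\frac1{Nh^d}\Big)\to0.
$$
Hence some bandwidth sequence satisfying A.2 gives consistency through $k_N$ rounds if and only if $k_N=o(N^{2/(d+2)})$. □

**Theorem VI.4 (Three regimes):** Suppose that $Nh^{d+2}\to\gamma\in[0,\infty]$, and let $f(t)$ be the limit in Theorem VI.2.

- *Diffusion.* If $\gamma=\infty$, then $f(t)=e^{t\Delta}f_{\rm G}$.
- *Erosion.* If $\gamma=0$, then $f(t)$ is proportional to $(f_{\rm G}-\ell(t))_+$, where $\ell(0)=0$ and $\ell'=\|(f_{\rm G}-\ell)_+\|_1$. The level $\ell(t)$ increases to $\operatorname{ess\,sup}f_{\rm G}$. If $f_{\rm G}$ is continuous, vanishes at infinity, and has a unique maximizer, then $f(t)$ converges weakly to the point mass there as $t\to\infty$.
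- *Balance.* If $0<\gamma<\infty$, define
$$
R_\nu=\left(\frac{z^2\sigma^2\gamma}{\nu\,\omega_d\,(1-\sum_mc_m^2)\,\|K\|_2^2}\right)^{1/(d+2)}. \tag{7}
$$
There is an integer $\nu\ge1$ such that, as $t\to\infty$,
$$
\inf_{F\in\mathcal B_\nu(R_\nu)}\|f(t)-F\|_1\to0,\qquad -\frac1t\log\mu(t)\to\frac{az^2}{R_\nu^2}.
$$
If $f_{\rm G}$ is log-concave, as it is when all $p_m$ are, then $\nu=1$. If it is also symmetric about a point $x_0$, then $f(t)\to B_{R_1}(\cdot-x_0)$ in $L^1$. □

*Remark 2:* In Theorem VI.4, the limit $N\to\infty$ precedes $t\to\infty$. We make no claim about $k\to\infty$ at fixed $N$. Since `F1` and `F2` have the same limit, the drift persists even when the fused density is sampled perfectly. □

## VII. Implementation Aspects and an Example

### A. Bandwidth Selection

The order $h\asymp N^{-1/(d+4)}$ is standard for density estimation and is used in [1]. In the setting of Theorem VI.3, it gives consistency for only $o(N^{2/(d+4)})$ rounds. The smaller order $h\asymp N^{-1/(d+2)}$ attains the longest horizon.

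The direction of the error also depends on $h$. Bandwidths above the critical order spread the fused density. Bandwidths below it delete first the tails and then the lower modes. In the latter regime, agents become overconfident by recirculating the same information, which is what GAF is meant to prevent.

### B. A Gaussian Example

The first experiment of [1] has $d=1$, a Gaussian kernel, $(c_1,c_2)=(0.2,0.8)$, and a Gaussian GAF density with variance $5/3$. Its bandwidth sequence lies asymptotically in the diffusive regime, but at $N=10^4$ it gives only $Nh^3\approx0.04$.

Consider a sequence with $Nh^3\to0.04$. Then (7) gives $R_1\approx1.30$, and the equilibrium has variance $R_1^2(1/3-2/\pi^2)\approx0.22$. Any other log-concave posteriors satisfying A.3 lead to the same equilibrium, up to translation. These values are evaluations of the limit formula and are not simulation results.

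## VIII. Conclusion

Under the assumptions of Section VI, repeated PGAF with feedback `F1` or `F2` has a deterministic limit in which smoothing competes with erosion. For GAF densities that are positive on a set of infinite measure, this limit gives the exact consistency horizon. At the critical bandwidth and for log-concave posteriors, the algorithm alone sets the width of the equilibrium. Convergence rates, the other proposal families of [1], and consensus over general graphs remain open.

## Appendix: Proofs of Theorems

Fix $T$, and write $p=f_{\rm G}$ and $\varepsilon=(Nh^d)^{-1}$. By Hölder's inequality, $p\in L^2$. Constants $C$ do not depend on $N$ or $k$. Note that $\varepsilon+h^2\le C\delta$ and $N\delta\to\infty$.

A sequence $(U_k)$ is identified with the step function $U(t)=U_{\lfloor t/\delta\rfloor}$. The norms $\|\cdot\|_{r,T}$ and convergence in measure refer to $\mathbb P\otimes dt\otimes dx$, with $t\in(0,T)$. Nonnegative random fields $U$ are *tight* if
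$$
\sup_{N,\,t\le T}\mathbb E\int_{|x|>R}U(t)\to0\quad\text{as }R\to\infty.
$$
For differences of tight fields, $L^2$ convergence to zero implies $L^1$ convergence to zero, by the Cauchy–Schwarz inequality on balls.

### A. One Round

**Lemma 1:** Let $f\le W\psi$ be densities, let $w=f/\psi$, and let $x_m^{(n)}$ be i.i.d. with density $\psi$. For a bounded density $L$, put
$$
Y_m^L=\frac1N\sum_nw(x_m^{(n)})L_h(\cdot-x_m^{(n)}).
$$
Let $Y_m=Y_m^K$, $A=\sum_mc_mY_m$, and $H=A-\prod_mY_m^{c_m}\ge0$. Let $s=Sf$ and $\tilde K=K^2/\|K\|_2^2$. Then
$$
\mathbb E\|Y_m^L-S_Lf\|_2^2\le W\varepsilon\|L\|_2^2, \tag{8}
$$
$$
\mathbb EH\le C\varepsilon,\qquad \mathbb EH^2\le C\varepsilon\min(\varepsilon,s), \tag{9}
$$
and, wherever $s>0$,
$$
|\mathbb EH-\beta|\le C\varepsilon\left[\sqrt{\varepsilon/s}+\frac{|S_{\tilde K}(fw)-s|}{s}+h^ds\right]. \tag{10}
$$
The constants depend on $f$ and $\psi$ only through $W$.

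*Proof:* Bound (8) follows from independence and $\int w^2\psi\le W$.

Fix a point. If $s=0$ there, then $H=0$ almost surely. Otherwise, put $e_m=Y_m/s-1$. Each $Y_m$ has mean $s$ and is a sum of independent variables in $[0,C\varepsilon]$. Hence
$$
\mathbb E|e|^2\le C\varepsilon/s,\qquad \mathbb E|e|^4\le C\big[(\varepsilon/s)^2+(\varepsilon/s)^3\big].
$$
We have $H=s\Gamma(e)$, where $\Gamma(e)=\sum c_m(1+e_m)-\prod(1+e_m)^{c_m}$. On $[-1,\infty)^M$,
$$
0\le\Gamma(e)\le C\min(|e|,|e|^2),\qquad |\Gamma(e)-Q(e)|\le C|e|^3,
$$
where $Q(e)=\frac12\sum c_me_m^2-\frac12(\sum c_me_m)^2$. These bounds follow from Taylor's formula for $|e|\le1/2$, and from linear growth elsewhere. They give (9), using the fourth moment when $s\ge\varepsilon$.

By independence of the agents,
$$
s\,\mathbb EQ(e)=\frac{\kappa\operatorname{Var}Y_1}{s}=\beta\,\frac{S_{\tilde K}(fw)}{s}-\frac{\kappa s}{N}.
$$
For $s\ge\varepsilon$, we have $s\,\mathbb E|e|^3\le C\varepsilon\sqrt{\varepsilon/s}$, which proves (10). For $s<\varepsilon$, (10) follows from (9). ⊠

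### B. Approximate Solutions

Given $a_N\in[0,1]$ and a square-integrable field $X$, let $v$ solve
$$
\partial_tv=a_N\Delta v-X,\qquad v(0)=p. \tag{11}
$$
The Fourier transform gives the standard estimate, uniform in $a_N$,
$$
\sup_{t\le T}\|v\|_2^2+\int_0^T\Big(a_N\|\nabla v\|_2^2+t\|\partial_tv\|_2^2+ta_N^2\|D^2v\|_2^2\Big)dt\le C\Big(\|p\|_2^2+\int_0^T\|X\|_2^2dt\Big). \tag{12}
$$
Here and below, terms containing $a_N$ are absent if $a_N=0$.

**Lemma 2:** Let $h,\delta\to0$ be any sequences with $a_N=\sigma^2h^2/(2\delta)\le1$. The case $h=0$, in which each $S_L$ is the identity, is allowed. Suppose that
$$
V_{k+1}=SV_k-\delta X_k,\qquad \mathbb E\|V_0-p\|_2^2\to0,\qquad \|X\|_{2,T}\le C.
$$
Then $\sup_{t\le T}\mathbb E\|V(t)-v(t)\|_2^2\to0$. Moreover, $\|S_LV-V\|_{2,T}\to0$ for every density $L$.

*Proof:* Assumption A.1 implies $|\hat K(\xi)|\le e^{-c\min(|\xi|^2,1)}$ for some $c>0$. Together with the central limit theorem, this gives
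$$
\rho_j:=\sup_{\xi\in\mathbb R^d,\ 0\le\theta\le2}\big|\hat K(\xi)^j-e^{-(j+\theta)\sigma^2|\xi|^2/2}\big|\to0\quad\text{as }j\to\infty.
$$
Thus $S^j-e^{a_Nr\Delta}$ has $L^2$ operator norm at most $\rho_j$ for $r\in[j\delta,(j+2)\delta]$. Comparing the two Duhamel formulas, with $k=\lfloor t/\delta\rfloor$, gives
$$
\|V(t)-v(t)\|_2\le\|V_0-p\|_2+\|(S^k-e^{a_Nt\Delta})p\|_2+\Big(\delta+\delta\sum_{j\le T/\delta}\rho_j^2\Big)^{1/2}\Big(\int_0^T\|X\|_2^2\Big)^{1/2}.
$$
The middle term is at most $\rho_k\|p\|_2$, and it tends to zero uniformly over bounded $k$. This proves the first claim.

By (12), $h^2\|\nabla v\|_{2,T}^2\le C\delta$. Therefore
$$
\|S_Lv-v\|_{2,T}\le\int L(x)\min\big(2\|v\|_{2,T},\,h|x|\,\|\nabla v\|_{2,T}\big)dx\to0,
$$
and the second claim follows from the first. ⊠

Call a sequence of pairs $(U,X)$ of nonnegative random fields an *approximate solution* with diffusivities $a_N$ if the following hold, where $\mu_U(t)=\|U(t)\|_1$.

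- **C1** $U$ is tight, $\mu_U\le C$, $X\le C$, and $\|X\|_{1,T}\le C$.
- **C2** $\sup_{t\le T}\mathbb E\|U(t)-v(t)\|_2^2\to0$, with $v$ given by (11).
- **C3** $(X-b\mu_U)\mathbb 1_{\{U>\eta\}}\to0$ in measure for every $\eta>0$.

These conditions and (12) bound $\|X\|_{2,T}$ and $\|U\|_{2,T}$. Condition C3 says nothing about the sparse region where $U$ is near zero. The next lemma shows that no further information about that region is needed.

**Lemma 3:** If $(U,X)$ and $(U',X')$ are approximate solutions with the same diffusivities, then $\sup_{t\le T}\mathbb E\|U(t)-U'(t)\|_r^r\to0$ for $r=1,2$.

*Proof: Step 1 (sparse region).* Put $D=X-b\mu_U$. We show that $D_+\to0$ in measure on bounded spatial sets.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator on the line, which is bounded on $L^2$. For $y\in H^2(\mathbb R)$,
$$
|y'|^2\le C\,(|y|+\mathcal My_-)\,\mathcal My''\quad\text{a.e.} \tag{13}
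$$
This is a variant of the pointwise interpolation inequalities in [20]. To prove it, suppose by reflection that $y'(x)\le0$. Taylor's formula gives
$$
r|y'(x)|\le|y(x)|+y_-(x+r)+2r^2\mathcal My''(x).
$$
Average over $r\in(0,\rho)$ and optimize over $\rho$.

Fix $\eta\in(0,1/2)$. Let $\phi(r)$ equal $1$ for $|r|\le\eta^2$, equal $0$ for $|r|\ge\eta$, and equal $\log(\eta/|r|)/\log(1/\eta)$ in between. Put $\Phi(r)=\int_0^r\phi$, so that $|\Phi|\le\eta$. By (11),
$$
X\phi(v)=-\partial_t\Phi(v)+a_N\Delta\Phi(v)-a_N\phi'(v)|\nabla v|^2.
$$
Apply (13) in each coordinate, with maximal operators $\mathcal M_i$. This gives
$$
a_N|\phi'(v)||\nabla v|^2\le\frac{C}{\log(1/\eta)}\sum_{i=1}^d\big(1+\eta^{-2}\mathcal M_iv_-\big)\,\mathcal M_i(a_N\partial_i^2v).
$$
Let $\zeta\ge0$ be smooth and compactly supported in $(0,T)\times\mathbb R^d$. Integration by parts and (12) yield
$$
\mathbb E\iint\zeta X\phi(v)\le C_\zeta\,\eta+C_\zeta\,\frac{1+\eta^{-2}\|v_-\|_{2,T}}{\log(1/\eta)}.
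$$
Since $U\ge0$, C2 implies $\|v_-\|_{2,T}\to0$.

On $\{|v|\le\eta^2\}$ we have $D_+\le X\phi(v)$. Outside this set, either $U>\eta^2/2$ or $|U-v|>\eta^2/2$. By C2, C3, and the boundedness of $D$,
$$
\limsup_N\mathbb E\iint\zeta D_+\le C_\zeta\big(\eta+1/\log(1/\eta)\big).
$$
Letting $\eta\to0$ proves the claim.

*Step 2 (monotonicity).* Define $D'$ and $v'$ in the same way. By (11) and C2, uniformly in $t\le T$,
$$
\tfrac12\mathbb E\|v(t)-v'(t)\|_2^2\le-\mathbb E\int_0^t\langle U-U',X-X'\rangle+o(1).
$$
Furthermore,
$$
\begin{aligned}
-\langle U-U',X-X'\rangle&=-b(\mu_U-\mu_{U'})^2-\langle U-U',D-D'\rangle\\
&\le\langle U,D_-\rangle+\langle U',D'_-\rangle+\langle U',D_+\rangle+\langle U,D'_+\rangle.
\end{aligned}
$$
The expected time integral of each of these four terms tends to zero. Indeed, $D$ and $D'$ are bounded, so tightness reduces the claim to a ball. On a ball, $U$ and $U'$ are uniformly integrable. The first two terms then vanish by C3, after splitting at an arbitrarily small level $\eta$. The last two vanish by Step 1.

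This proves the case $r=2$, and tightness gives $r=1$. ⊠

A solution of (4), viewed as the constant sequence $(u,\chi)$, is an approximate solution for any $a_N\to a$. Tightness follows from $u\le e^{at\Delta}p$. Condition C2 follows from strong continuity of the heat semigroup and dominated convergence.

### C. Proof of Theorem VI.1

*Uniqueness* follows from Lemma 3.

*Existence.* For an arbitrary step $\delta>0$, define
$$
U_0=p,\qquad U_{k+1}=\big(e^{a\delta\Delta}U_k-\delta b\|U_k\|_1\big)_+. \tag{14}
$$
Then $U_{k+1}=e^{a\delta\Delta}U_k-\delta X_k$, where
$$
X_k=\min\big(\delta^{-1}e^{a\delta\Delta}U_k,\ b\|U_k\|_1\big).
$$
Condition C1 holds because $U_k\le e^{ak\delta\Delta}p$ and $\delta\sum_k\|X_k\|_1\le1$. Lemma 2, with the standard Gaussian kernel and $h^2=2a\delta$, gives C2. It also gives $\|e^{a\delta\Delta}U-U\|_{2,T}\to0$, which implies C3.

Lemma 3 applies to any two sequences of steps tending to zero. Hence $U$ converges in $L^1\cap L^2$, uniformly on $[0,T]$, to some $u\ge0$. By C2 and tightness, $u$ is continuous in $L^1\cap L^2$.

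Along a subsequence, $X$ converges weakly in $L^2$ to some $\chi$, and the Duhamel formula passes to the limit. By C3, $\chi=b\|u\|_1$ on $\{u>0\}$. Weak derivatives of a Sobolev function vanish a.e. on each of its level sets. By (12), it follows that $\chi=a\Delta u-\partial_tu=0$ a.e. on $\{u=0\}$. Thus $u$ solves (4).

*Positivity of the mass.* The functional
$$
\mathcal E(y)=\frac a2\|\nabla y\|_2^2+\frac b2\|y\|_1^2,
$$
with any term of coefficient zero omitted, is convex and lower semicontinuous from $L^2$ to $[0,\infty]$. Equation (4) gives $-\partial_tu\in\partial\mathcal E(u)$ for a.e. $t$. By (12), $u\in H^1_{\rm loc}((0,\infty);L^2)$. Under these conditions, the chain rule [21, Lemma 3.3] states that $\mathcal E(u)$ is locally absolutely continuous with derivative $-\|\partial_tu\|_2^2$. Also, $\langle\partial_tu,u\rangle=-2\mathcal E(u)$.

While $u\ne0$, put $y=u/\|u\|_2$ and $\Lambda=2\mathcal E(y)$. Direct differentiation, as in [16], gives
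$$
(\log\|u\|_2)'=-\Lambda,\qquad \Lambda'=-2\|\partial_ty\|_2^2,\qquad \partial_ty=a\Delta y-b\|y\|_1\mathbb 1_{\{y>0\}}+\Lambda y. \tag{15}
$$
Since $\Lambda$ is nonincreasing, $\|u\|_2$ cannot vanish in finite time. ⊠

### D. Proof of Theorem VI.2

Put $\mu_k=Z^{-1}\prod_{j\le k}Z_j$ and $U_k=\mu_kf_k$. Then $U_0=g_0/Z$ and $U_{k+1}=\mu_kg_{k+1}$. We first consider any proposals, determined by the past, that satisfy the following conditions for a constant $W$:
$$
f_k\le W\psi_k\quad\text{and}\quad\mu_k\le C\qquad\text{for all }k, \tag{16}
$$
$$
\|U-\mu_U\psi\|_{1,T}\to0. \tag{17}
$$

*Step 1: (16) implies C1 and C2.* Let $\mathbb E_k$ denote conditioning on rounds $0,\dots,k$. Let $A_{k+1}$ and $H_{k+1}$ be the quantities of Lemma 1 in round $k+1$. Then
$$
U_{k+1}=SU_k-\delta X_k+\xi_{k+1}+\xi'_{k+1},
$$
where
$$
X_k=\frac{\mu_k}{\delta}\,\mathbb E_kH_{k+1},\qquad \xi_{k+1}=\mu_k(A_{k+1}-Sf_k),\qquad \xi'_{k+1}=\mu_k(\mathbb E_kH_{k+1}-H_{k+1}).
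$$
Both noise terms are martingale differences. By (9), $0\le X_k\le C$. Taking expectations and integrating gives $\delta\sum_k\mathbb E\|X_k\|_1\le\mathbb E\mu_0\le C$. Moreover,
$$
\mathbb EU_k\le Z^{-1}\sum_mc_mS^{k+1}p_m.
$$
Since $kh^2\le C$ on the time interval considered, Chebyshev's inequality shows that $U$ and $SU$ are tight. This proves C1.

By (8), $\mathbb E\|\hat p_{0,m}-p_m\|_2^2\to0$. Telescoping the product, using $|r^c-s^c|\le|r-s|^c$ and Hölder's inequality, gives $\mathbb E\|U_0-p\|_2^2\to0$.

Let $\Theta_k=\sum_{j=1}^kS^{k-j}(\xi_j+\xi_j')$. Use orthogonality, (8) with the convolution powers $L=K^{*j}$, and (9). This yields
$$
\mathbb E\|\Theta_k\|_2^2\le C\varepsilon\sum_{j=1}^k\|K^{*j}\|_2^2+C\varepsilon\sum_{j=0}^{k-1}\int\min(\varepsilon,\mathbb ESU_j).
$$
For $k\le T/\delta$, we have $k\varepsilon\le C$. By Plancherel's theorem and dominated convergence, $\|K^{*j}\|_2\to0$ as $j\to\infty$. By tightness, the integrals in the second sum tend to zero uniformly in $j$. Therefore $\max_{k\le T/\delta}\mathbb E\|\Theta_k\|_2^2\to0$.

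Lemma 2, applied to $V=U-\Theta$, now gives C2 with $a_N=\alpha/\delta$. It also gives
$$
\|S_LU-U\|_{2,T}\to0\quad\text{for every density }L. \tag{18}
$$

*Step 2: (16) and (17) imply the conclusions.* Put $w=f_k/\psi_k$. By (10), wherever $SU>0$,
$$
\Big|X-\frac\beta\delta\mu_U\Big|\le C\left[\sqrt{\frac\varepsilon{SU}}+\frac{|S_{\tilde K}(Uw)-SU|}{SU}+h^dSU\right].
$$
We have $U|w-1|\le W|U-\mu_U\psi|$. Thus (17) and (18) show that $SU-U$ and $S_{\tilde K}(Uw)-SU$ tend to zero in measure. So does $h^dSU$. Since $\beta/\delta\to b$, C3 follows.

Lemma 3 gives $\sup_{t\le T}\mathbb E\|U(t)-u(t)\|_1\to0$. The first conclusion follows from
$$
\|f_k-f(k\delta)\|_1\le2\|U_k-u(k\delta)\|_1/\mu(T).
$$
For the second, write
$$
\mu_k=\mu_0+\sum_{j<k}\mu_j\Big(\int A_{j+1}-1\Big)-\sum_{j<k}\mu_j\int H_{j+1}.
$$
The first sum is a martingale with variance at most $C/(N\delta)\to0$. It is uniformly negligible by Doob's inequality. The rest is monotone in $k$ and converges in probability, at each rescaled time, to the continuous function $\mu$. The convergence is therefore uniform in probability.

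For `F1`, (17) is trivial. Condition (16) holds because $\mu_0\le W_0/Z$ and $Z_k\le1$ for $k\ge1$. It remains to treat `F2`.

*Step 3: bounded weights for `F2`.* Let $\bar w_{k,m}$ be the mean weight of agent $m$ in round $k$. Let $\tau$ be the first $k$ for which
$$
\max_m\bar w_{k,m}>2,\qquad\text{or}\qquad Z_k<Z/2,\qquad\text{or}\qquad\mu_k>2.
$$
Modify the scheme by using $\psi_k=f_k$ for $k\ge\tau$. Put $c_*=\min_mc_m$.

Suppose that $k<\tau$ and that the weights of round $k$ are at most $W\ge1$. We have $K\le CL^m$ and $w\le W^{1-c_*}w^{c_m}$. By Jensen's inequality, the mean of the $(w^{(n)}_{k,m})^{c_m}$ is at most $2$. Hence $\hat p_{k,m}\le CW^{1-c_*}\bar q_{k,m}$, and
$$
f_k\le\frac2Z\sum_mc_m\hat p_{k,m}\le C_1W^{1-c_*}\psi_k,
$$
where $C_1$ does not depend on $W$.

Choose $W\ge\max(W_0,1)$ with $C_1W^{1-c_*}\le W$. Induction gives $f_k\le W\psi_k$ for all $k$. Also, $\mu_\tau\le\max(2W,W_0/Z)$, and $\mu_k$ is nonincreasing after $\tau$. The modified scheme thus satisfies (16), and Step 1 applies to it.

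*Step 4: the proposals track the target.* Put $\lambda_0=1/W$ and $\lambda_{i+1}=\lambda_i^{1-c_*}$, so that $\lambda_i\to1$. We prove by induction on $i$ that
$$
\|(\lambda_iU-\mu_U\psi)_+\|_{1,T}\to0. \tag{19}
$$
The case $i=0$ follows from (16). Assume (19) for $\lambda=\lambda_i$, and put $\lambda'=\lambda_{i+1}$. Rounds at or after $\tau$ contribute zero, and round $0$ contributes $O(\delta)$.

Consider a round $k+1<\tau$ and an agent $m$. Write $\bar w$ and $\bar q$ for its mean weight and proposal component. Let $Y=Y_m^{L^m}$ be its estimate with kernel $L^m$. We have
$$
w^{c_m}\ge\lambda'\min(w,1/\lambda),\qquad \frac1N\sum_n(w^{(n)})^{c_m}\le1+|\bar w-1|.
$$
It follows from (2) that
$$
\|(\lambda'Y-\bar q)_+\|_1\le|\bar w-1|+\frac1N\sum_n(w^{(n)}-1/\lambda)_+.
$$
The conditional expectation of the right side is at most
$$
\sqrt{W/N}+\lambda^{-1}\|(\lambda f_k-\psi_k)_+\|_1. \tag{20}
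$$
Furthermore,
$$
\|(\lambda'U_{k+1}-\mu_{k+1}\bar q)_+\|_1\le2\|U_{k+1}-U_k\|_1+\|U_k-\mu_kY\|_1+\mu_k\|(\lambda'Y-\bar q)_+\|_1.
$$
Take expectations on $\{k+1<\tau\}$, multiply by $\delta$, and sum over $k+1\le T/\delta$. The last term vanishes in the limit by (20) and the induction hypothesis.

By (8) and (9), both $U_{k+1}-SU_k$ and $\mu_kY-S_{L^m}U_k$ have expected squared $L^2$ norm at most $C\varepsilon$. The field $\mu_kY$ is tight, since its mean is $S_{L^m}\mathbb EU_k$. Thus (18) shows that the other two terms vanish as well. Averaging over $m$ with weights $r_m$ proves (19) for $i+1$.

Since $U_k$ and $\mu_k\psi_k$ have the same mass, (19) gives
$$
\limsup_N\|U-\mu_U\psi\|_{1,T}\le C(1-\lambda_i).
$$
Letting $i\to\infty$ proves (17). By Step 2, the theorem holds for the modified scheme.

*Step 5: removing the modification.* By Chebyshev's inequality, the probability that some $\bar w_{k,m}$ with $k\le T/\delta$ exceeds $2$ is at most $C/(N\delta)\to0$. The masses converge uniformly in probability to $\mu$, which is continuous, positive, and at most one. Hence, with probability tending to one, $\mu_k\le2$ for all $k\le T/\delta$. Likewise, $Z_0\to Z$, and $Z_k=\mu_k/\mu_{k-1}\to1$ uniformly over $1\le k\le T/\delta$, in probability.

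As $Z\le1$, we obtain $\mathbb P\{\tau\le T/\delta\}\to0$. The two schemes therefore agree with probability tending to one. Since $L^1$ distances between densities are at most $2$, both conclusions hold for `F2`. ⊠

### E. Proof of Theorem VI.3

Every subsequence has a further subsequence along which $\alpha/\delta$ converges. If $k_N\delta\to0$, consistency follows from Theorem VI.2 and the continuity of $f$ at zero.

Conversely, suppose that consistency holds and that $k_N\delta\ge t_0>0$ along such a subsequence. Then $f(t)=p$ on $[0,t_0]$. If $b>0$, then $\chi(t)=b\mu(t)>0$ on a set of infinite measure, contradicting the integrability of $\chi$. If $b=0$, then $e^{t_0\Delta}p=p$, which is impossible for a density.

Finally, the minimum of $h^2+(Nh^d)^{-1}$ has order $N^{-2/(d+2)}$. This order is attained at $h=N^{-1/(d+2)}$, which satisfies A.2. ⊠

### F. Proof of Theorem VI.4

By (3), $\alpha/\beta=\sigma^2Nh^{d+2}/(2\kappa\|K\|_2^2)$. If $\gamma=\infty$, then (4) is the heat equation.

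If $\gamma=0$, then $(a,b)=(0,1)$. The equation for $\ell$ has a bounded continuous right side, and hence a global solution. Substitution shows that $(p-\ell)_+$ solves (4). Positivity of the mass gives $\ell(t)<\operatorname{ess\,sup}p$. A limit of $\ell$ below this supremum is impossible, since $\ell'$ would stay bounded away from zero. Under the additional hypotheses, the sets $\{p>\ell(t)\}$ shrink to the maximizer.

For the rest of the proof, $a,b>0$, and (7) reads $R_\nu^{d+2}=az^2/(\nu b\omega_d)$.

**Lemma 4:** Let $\lambda,\theta>0$ and $R=z\sqrt{a/\lambda}$. Suppose that $\varphi\in H^2\cap L^1$ is nonnegative and satisfies
$$
-a\Delta\varphi=\lambda\varphi-\theta\mathbb 1_{\{\varphi>0\}}. \tag{21}
$$
Then $\varphi$ is a finite sum of translates of $(\theta\omega_dR^d/\lambda)B_R$ with disjoint positivity sets.

*Proof:* The set $O=\{\varphi>0\}$ has finite measure, because (21) puts its indicator in $L^2$. By elliptic regularity, $\varphi$ is $C^1$ on $\mathbb R^d$ and analytic on $O$. Both $\varphi$ and $\nabla\varphi$ vanish outside $O$. Hence the restriction of $\varphi$ to a component of $O$, extended by zero, is again an $H^2$ solution. We may thus assume that $O$ is nonempty and connected.

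Fix a unit vector $e$. Let $\Sigma_s=\{x\cdot e>s\}$, and let $\varphi^s$ and $O^s$ be the reflections of $\varphi$ and $O$ in $\partial\Sigma_s$. Put $w_s=\varphi^s-\varphi$ on $\Sigma_s$. Then
$$
-a\Delta w_s\ge\lambda w_s\quad\text{on }O\cap\Sigma_s,
$$
and this set contains $D_s=\{w_s<0\}$. Testing with $(w_s)_-$ and using (6) gives
$$
a\|\nabla(w_s)_-\|_2^2\le\lambda\|(w_s)_-\|_2^2\le C|D_s|^{2/d}\|\nabla(w_s)_-\|_2^2.
$$
Thus $D_s$ is empty whenever its measure is small enough. This holds for all large $s$.

Let $s_0$ be the infimum of those $s$ for which $D_{s'}$ is empty for all $s'\ge s$. It is finite, since $w_s\ge0$ forces $\Sigma_s$ to carry at most half of the mass. By continuity, $w_{s_0}\ge0$.

If $w_{s_0}>0$ throughout $O\cap\Sigma_{s_0}$, then dominated convergence gives $|D_s|\to0$ as $s\uparrow s_0$. This contradicts the definition of $s_0$. By the strong maximum principle, $w_{s_0}$ therefore vanishes on a nonempty open subset of $O\cap\Sigma_{s_0}$.

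By analyticity, $\varphi=\varphi^{s_0}$ on a component of $O\cap O^{s_0}$. By continuity, this component is relatively closed in $O$, so it equals $O$. Hence $\varphi$ is symmetric about $\partial\Sigma_{s_0}$.

Translate so that the symmetry hyperplanes for the coordinate directions pass through the origin. Then $\varphi$ is even. Since $O$ is connected, only one hyperplane in each direction bisects the mass. Thus $s_0=0$ for every $e$, and $\varphi$ is radial and radially nonincreasing.

In particular, $O$ is a ball. On it, $\varphi-\theta/\lambda$ is a multiple of $\mathcal J(|x|\sqrt{\lambda/a})$. Monotonicity and the boundary conditions $\varphi=|\nabla\varphi|=0$ give the radius $R$ and the stated formula. All components have the same volume, so there are finitely many. ⊠

*Step 1: compactness at selected times.* Use $y$ and $\Lambda$ from (15), and let $\lambda=\lim_{t\to\infty}\Lambda(t)$. For $t\ge1$, $y(t)$ is bounded in $H^1\cap L^1$. By (6), $\|y(t)\|_1$ is bounded away from zero, so $\lambda>0$. Also, $\int_1^\infty\|\partial_ty\|_2^2<\infty$.

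Let $t_i\to\infty$. Choose $s_i\in[t_i,t_i+1]$ at which (15) holds and $\|\partial_ty(s_i)\|_2\to0$. Put $y_i=y(s_i)$, so that $\|y(t_i)-y_i\|_2\to0$. Pass to a subsequence with $\theta_i=b\|y_i\|_1\to\theta>0$.

The set $O_i=\{y_i>0\}$ has finite measure by (15). Test the last equation in (15) with $\min(y_i/\eta,1)$ and let $\eta\to0$. This gives
$$
\theta_i|O_i|\le\Lambda(s_i)\|y_i\|_1+\|\partial_ty(s_i)\|_2\,|O_i|^{1/2}.
$$
Thus $|O_i|\le C$, and (15) bounds $y_i$ in $H^2$.

Any sequence of translates of $y_i$ has a subsequence that converges weakly in $H^2$, and a.e., to some nonnegative $\varphi\in L^1$. We may assume that the translated indicators of $O_i$ converge weakly as well. Their limit equals one on $\{\varphi>0\}$. By the limiting equation, it equals zero a.e. on $\{\varphi=0\}$, where $\Delta\varphi=0$ a.e. Hence $\varphi$ solves (21), and Lemma 4 applies.

*Step 2: decomposition into bumps.* Consider subsequences with translations $x_i^1,\dots,x_i^I$ whose mutual distances diverge, and for which $y_i(\cdot+x_i^l)$ has a nonzero weak limit $\varphi_l$ for each $l$. We have $\sum_l\|\varphi_l\|_2^2\le1$, so Lemma 4 bounds $I$. Choose a subsequence with $I\ge0$ maximal, and put
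$$
\Psi_i=\sum_l\varphi_l(\cdot-x_i^l),\qquad E_i=y_i-\Psi_i.
$$
By maximality, every sequence of translates of $E_i$ tends weakly to zero. For a smooth compactly supported density $G$ and fixed $r>0$, it follows that $\|G_r*E_i\|_\infty\to0$. Now
$$
\|E_i\|_2\le Cr\|\nabla E_i\|_2+\big(\|G_r*E_i\|_\infty\|E_i\|_1\big)^{1/2}.
$$
Hence $E_i\to0$ in $L^2$. It also tends to zero in $L^1$, because $|\{E_i\ne0\}|\le C$.

For large $i$, $\Psi_i$ consists of a fixed number $\nu$ of disjoint bumps from Lemma 4. Its norms do not depend on $i$, so $\|\Psi_i\|_2=1$ and $\|\Psi_i\|_1=\theta/b$. Therefore $\nu\ge1$ and
$$
\lambda=\nu b\,\omega_dR^d=az^2/R^2.
$$
Thus $R=R_\nu$. The integer $\nu$ is determined by $\lambda$, and so it does not depend on the subsequence.

*Step 3: return to the times $t_i$.* We know that $\|y(t_i)-\Psi_i\|_2\to0$. Testing (21) with $\Psi_i$ gives $2\mathcal E(\Psi_i)=\lambda$. By convexity,
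$$
\|\nabla y(t_i)\|_2^2\ge\|\nabla\Psi_i\|_2^2-2\langle y(t_i)-\Psi_i,\Delta\Psi_i\rangle=\|\nabla\Psi_i\|_2^2-o(1).
$$
Since $\Lambda(t_i)\to\lambda$, it follows that $\|y(t_i)\|_1\le\|\Psi_i\|_1+o(1)$. The support of $\Psi_i$ has bounded measure, so
$$
\|y(t_i)-\Psi_i\|_1=\|y(t_i)\|_1-\|\Psi_i\|_1+2\|(\Psi_i-y(t_i))_+\|_1\to0.
$$
As the sequence $t_i$ was arbitrary, normalization proves convergence to $\mathcal B_\nu(R_\nu)$. The decay rate follows from (15) and $\mu=\|y\|_1\|u\|_2$.

*Step 4: log-concave data.* Gaussian convolution preserves log-concavity. So does the map $U\mapsto(U-c)_+$ for $c>0$, because $r\mapsto\log(e^r-c)$ is increasing and concave on $(\log c,\infty)$. By (14), $f(t)$ is therefore an $L^1$ limit of log-concave densities.

Suppose that $\nu\ge2$. Then there are log-concave densities $\pi_i$ and mixtures $F_i\in\mathcal B_\nu(R)$ with $\|\pi_i-F_i\|_1\to0$. Let $c$ be half the common maximum of the $F_i$. The set $\{F_i>c\}$ consists of $\nu$ balls of a fixed radius $R'<R$. The convex set $\{\pi_i>c\}$ differs from it by a set of vanishing measure.

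For large $i$, this convex set contains the concentric balls of radius $R'/2$. Otherwise, a separating hyperplane would exclude a cap of fixed volume. It therefore contains the convex hull of two such balls. That hull meets the annulus with radii $R'$ and $R$ around either center in a set whose measure is bounded below. The annulus is disjoint from $\{F_i>c\}$, which is a contradiction. Thus $\nu=1$.

Finally, if $p$ is symmetric about $x_0$, then so is $f(t)$, by uniqueness. The center of the approximating bump must then tend to $x_0$. ⊠
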